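# How Large Are IBMDP-Optimal Decision Trees, and How Well Do They Generalize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Iterative Bounding MDP (IBMDP) scores a decision tree (DT) through a reward $\zeta$ for each test and a discount factor $\gamma$. A node costs little when few samples reach it, so this score puts no evident limit on the size of the optimal DT. For binary classification we determine the worst-case size and the sample complexity, up to factors $N^{o(1)}$. For $\zeta<0$, the optimal DT on $N$ samples has $N^{\sigma+o(1)}$ nodes in the worst case, where $\sigma<1$ depends only on $\zeta$ and $\gamma$. For every $\zeta<1$, its excess return is $N^{-\alpha+o(1)}$, and no learner has a better exponent, although this DT uses no depth limit and no statistical penalty. Both exponents are dimensions of self-similar trees. We bound them explicitly and locate two phase transitions. The size is polylogarithmic exactly when $\zeta\le-\gamma^3/(1+\gamma+\gamma^2)$. The exponent $\alpha$ leaves the value $1/2$ at a critical reward that tends to $-1/(3+\sqrt2)$ as $\gamma\to1$.

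## 1 Introduction

A DT is interpretable only while it stays small. IBMDPs [1] encourage small trees by treating each test as an action with its own reward $\zeta$. Kohler, Akrour and Preux [2] showed that, for classification, the best DT for this reward solves a fully observable MDP. They also added a maximum depth to keep the learned trees small.

This raises the question of what the reward guarantees by itself. The reward is paid per sample and per test, so a subtree that holds a small fraction of the data is almost free. One could therefore expect the optimal DT to memorize part of the training set and to grow linearly with $N$.

This never happens when $\zeta<0$. A subtree of an optimal DT must pay for its tests on the samples that reach it. Imposed at every node, this condition limits how fast the tree can branch. The extremal trees are self-similar, and their dimension gives both the size of the optimal DT and the number of samples needed to learn it.

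After reviewing earlier work in Section 2 and fixing notation in Section 3, we proceed as follows.

**Section 4:** we define the exponents and bound them by explicit sums that differ in a single term.

**Section 5:** we prove that they give the worst-case size and the minimax rate.

**Section 6:** we locate the two phase transitions and evaluate the exponents for the rewards used in [2].

Proofs are in the Appendix.

## 2 Guarantees for Optimal Decision Trees

### 2.1 Charging for leaves

With a fixed penalty per leaf, as in cost-complexity pruning [3], the size of an optimal DT is bounded independently of $N$ [4]. Oracle inequalities for leaf-penalized DTs are known for dyadic splits [5] and, recently, for arbitrary thresholds [6]. Scott and Nowak [7] use a penalty that depends on the mass of each leaf, and we borrow their cell-by-cell union bound. In these works a leaf budget, or a penalty tuned to $N$, controls the estimation error. The IBMDP objective has neither.

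### 2.2 Charging for tests

Costs per test appear in classification with costly features [8, 9], in IBMDPs [1, 2, 10], and in the average-depth penalty of DPDT [11]. The guarantees of [2, 10, 11] concern optimization on a fixed dataset. The sample bounds of [8] limit the number of tests per sample. We know of no earlier sublinear size bound, or minimax rate, that derives from the cost of a test.

### 2.3 Discounted planning

For $\zeta\ge0$ our rate exponent is $\min\{1/2,\log_2(1/\gamma)\}$. Bubeck and Munos [12] obtained the same expression in a different problem, open-loop planning with two actions. Most of our work concerns $\zeta<0$, where counting the nodes of a complete tree no longer gives the answer.

## 3 Preliminaries

### 3.1 Classification IBMDPs

Let $P$ be a distribution of $(x,y)\in[0,1]^d\times\{-1,+1\}$. We identify a dataset, with repetitions allowed, with its empirical distribution. Fix $\gamma\in(0,1)$, $\zeta<1$ and an integer $p\ge1$.

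The agent sees only a box containing $x$, initially $[0,1]^d$. An information-gathering action (IGA) cuts one side of the box at a relative position in $\{\frac1{p+1},\dots,\frac p{p+1}\}$, reveals which part contains $x$, and earns $\zeta$. A prediction earns $+1$ if correct and $-1$ otherwise. It also resets the box and draws a new sample.

A deterministic policy is a DT $T$, possibly infinite. We identify a node $v$ with its box and write $|v|$ for its depth. The *size* of $T$ is its number of decision nodes.

### 3.2 The objective

Let $D$ be the number of IGAs that $T$ spends on $x$, and put $H_k=\sum_{0\le i<k}\gamma^i$. The return satisfies $J=U_P(T)+\mathbb E[\gamma^{D+1}]J$, where $U_P(T)=\mathbb E[\zeta H_D+\gamma^D\,yT(x)]$. The normalized return is therefore
$$g_P(T):=(1-\gamma)J=\frac{U_P(T)}{\Delta_P(T)},\qquad \Delta_P(T)=1+\gamma\,\mathbb E[H_D]\in\Big[1,\frac1{1-\gamma}\Big].$$
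Its maximum $g_P^*$ is attained, by compactness of the set of DTs. An *optimal DT* is a maximizer in which boxes of mass zero are leaves.

Throughout, we write
$$\lambda=\max\{-\zeta,0\},\qquad r_k=\gamma^k-\lambda H_k .$$
Thus $r_0=1$, $r_{k+1}=\gamma r_k-\lambda$, and $r_k$ is strictly decreasing. Positive constants $c,C$ depend only on $\gamma$, $\zeta$ and the exponent named in the statement. They never depend on $N$, $d$, $p$ or $P$.

## 4 Stable Trees and Their Dimension

### 4.1 Stability

A *weighted tree* is a binary tree whose nodes carry a mass $\mu(v)\ge0$ and a margin $M(v)\in[-\mu(v),\mu(v)]$, both additive over children. The root has mass 1, and decision nodes have positive mass. A DT and a distribution define a weighted tree through $\mu(v)=P(x\in v)$ and $M(v)=\mathbb E[y\,1_{x\in v}]$.

The *value* of a node is the bounded solution of
$$V(v)=|M(v)|\ \text{ at a leaf},\qquad V(v)=-\lambda\mu(v)+\gamma\big(V(v_0)+V(v_1)\big)\ \text{ at a node with children }v_0,v_1 .$$
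The tree is *stable* if $V(v)\ge|M(v)|$ for all $v$, that is, if pruning never helps.

**Proposition 1.** *If $\zeta<0$, every optimal DT is stable.*

### 4.2 The exponents

A *port* is a leaf with $\mu>0$ and $M=0$. A *gadget* is a finite stable tree whose root has $M=0$. Replacing a port by a scaled gadget preserves stability, so each gadget generates self-similar stable trees. In analogy with Moran's similarity dimension [13], define for $\theta\in(0,1]$
$$F_{\theta,s}(G)=\sum_{\text{ports }u}\theta^{|u|}\mu(u)^s,\qquad s_\theta=\min\{s\in[0,1]:F_{\theta,s}(G)\le1\text{ for every gadget }G\}.$$
Our two exponents are
$$\sigma=s_1,\qquad \alpha=\min\{1/2,\ 1-s_\gamma\}.$$
Note that $s_\theta$ is nondecreasing in $\theta$ and nonincreasing in $\lambda$. For $0<s<1$, $r_k>0$ and $1\le i\le k$, put
$$w_{k,i}=\frac{r_k}{\gamma^i\,r_{k-i}},\qquad t_{k,i}=\big(\theta^i\,w_{k,i}^{\,s}\big)^{1/(1-s)} .$$

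**Proposition 2.** *If $\lambda=0$, then $s_\theta=\max\{0,1-\log_2(1/\theta)\}$. If $\lambda>0$, the following hold.*

*(a) If $\sum_{i=1}^{k-1}t_{k,i}\ge1$ for some $k$ with $r_k>0$, then $s_\theta\ge s$.*

*(b) If $\sum_{i=1}^{k}t_{k,i}\le1$ for every $k$ with $r_k>0$, then $s_\theta\le s$.*

*(c) We have $\sigma<1$. As $\gamma\to1$ and $\lambda\to0$,*
$$1-\sigma\sim\frac{\lambda}{\ln2},\qquad \alpha\sim\frac{1-\gamma+\lambda}{\ln 2}.$$

## 5 Size and Generalization of IBMDP-Optimal DTs

### 5.1 Size

**Theorem 1.** *Let $\zeta<0$.*

*(a) For all $d,p$ and every dataset of $N\ge2$ samples, every optimal DT has size at most $CN^\sigma\log^2N$.*

*(b) Let $d=p=1$ and $0<s<\sigma$. For every large $N$, there is a dataset of $N$ samples on which every optimal DT has size at least $cN^s$.*

For $\zeta\ge0$ there is no bound in terms of $N$. Take $d=p=1$ and two arbitrarily close points with opposite labels. A DT that separates and classifies them has $g>\zeta$, while a DT that does not separate them has $g\le\zeta$.

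Part (a) uses only stability, and its proof also works for finite trees with $\gamma=1$. It therefore covers the DPDT loss [11], error plus $\kappa$ times average depth, with $\lambda=2\kappa$, arbitrary binary tests and any depth limit.

### 5.2 Generalization

Let $\hat P$ be the empirical distribution of $N$ independent samples from $P$. Let $\hat T$ be an optimal DT for $\hat P$. This is the DT obtained by solving the fully observable MDP of [2] exactly, without a maximum depth.

**Theorem 2.** *Let $\zeta<1$.*

*(a) Let $0<a\le1/2$ with $a<1-s_\gamma$. For all $d,p,P$,*
$$\mathbb E\big[g_P^*-g_P(\hat T)\big]\le C\log(2dp)\,N^{-a}.$$

*(b) Let $d=p=1$, and let $a=1/2$ or $a>1-s_\gamma$. For every learner returning a DT $\tilde T$ and every large $N$, some $P$ satisfies*
$$\mathbb E\big[g_P^*-g_P(\tilde T)\big]\ge cN^{-a}.$$

The minimax rate is thus $N^{-\alpha+o(1)}$, and $\hat T$ attains it for every $\zeta$ and $\gamma$. When $s_\gamma<1/2$, the rate is $\Theta(N^{-1/2})$. No depth limit, validation step or extra penalty can improve the worst-case exponent.

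## 6 Phase Transitions

### 6.1 Two critical rewards

**Theorem 3.**

*(a) We have $\sigma=0$ if and only if $\zeta\le-\gamma^3/(1+\gamma+\gamma^2)$.*

*(b) There is $\gamma_0<1$ such that, for $\gamma_0<\gamma<1$, we have $\alpha=1/2$ if and only if $\zeta\le-\lambda_c(\gamma)$. Here $\lambda_c(\gamma)$ is the unique $\lambda\in(0,\gamma^3/H_3)$ with*
$$\gamma\,\frac{r_3}{r_2}+\gamma^2\,\frac{r_3}{r_1}=1. \tag{1}$$
*As $\gamma\to1$, $\lambda_c(\gamma)\to1/(3+\sqrt2)\approx0.2265$.*

The proof also shows that, for $(\gamma,\lambda)$ near $(1,1/(3+\sqrt2))$, both $s_1$ and $s_\gamma$ are given exactly by $t_{3,1}+t_{3,2}=1$.

### 6.2 Values at $\gamma=0.99$

Proposition 2 and Theorem 3(a) give the following values for the rewards $\zeta<1$ used in [2].

| $\zeta$ | Worst-case size | Rate exponent $\alpha$ |
|---|---|---|
| $-1,\ -0.6$ | polylogarithmic | $1/2$ |
| $-0.2$ | $0.55\le\sigma\le0.64$ | $0.37\le\alpha\le0.46$ |
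| $0.2,\ 0.5,\ 0.6$ | unbounded | $\log_2(1/0.99)\approx0.0145$ |

These are worst-case statements, and $\alpha$ refers to the IBMDP return rather than to accuracy.

## 7 Future Work

### 7.1 Beyond the explicit bounds

We do not have a closed form for $s_\theta$ at all parameters, and $\gamma_0$ comes from a continuity argument. Lemma 5 below gives a three-variable recursion that may help with both points.

### 7.2 Beyond bisection and two classes

The upper bounds hold for all $d$ and $p$, and they are attained at $d=p=1$. With more thresholds, a DT could take shortcuts through our hard instances, so the exponents may improve for a fixed $p>1$. We have not treated more than two classes.

## 8 Conclusion

A negative reward per test is enough to make the optimal DT sublinear in the data. For every reward, the exact empirical solution of the IBMDP learns with the best possible exponent. Both facts are governed by the dimension of stable trees.

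## A Proofs

### A.1 Proposition 1: removing the reset

We use Dinkelbach's linearization [14]. For real $\nu$, let $V_P^\nu(T)=\mathbb E[\gamma^DyT(x)-\nu H_D]$. Then $U_P-g\Delta_P=V_P^{\gamma g-\zeta}-g$ for every $g$. Hence the maximizers of $g_P$ are those of $V_P^{\lambda^*}$, where
$$\lambda^*=\gamma g_P^*-\zeta,\qquad \max_TV_P^{\lambda^*}(T)=g_P^*. \tag{2}$$
A single leaf shows that $g_P^*\ge0$, so $\lambda^*\ge\lambda$ when $\zeta<0$. A maximizer of $V_P^{\lambda^*}$ uses majority labels and cannot be improved by pruning. It is therefore stable for the cost $\lambda^*$. Lowering the cost to $\lambda$ only raises values. ∎

### A.2 Surgery on stable trees

Replacing a subtree by a stable subtree with the same $\mu$ and $M$, and no smaller $V$, preserves stability. We use this repeatedly.

Let $\mu_k(v)$ be the total mass of the decision nodes $k$ levels below $v$, with $v$ itself at level $0$. Bounding $|M|$ by $\mu$ at the leaves gives
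$$V(v)\le\mu(v)-\sum_{k\ge0}(r_k-r_{k+1})\,\mu_k(v). \tag{3}$$
In particular, $V\le r_1\mu$ at every decision node.

**Lemma 1.** *Let $r_1>0$, $\mu>0$ and $|M|\le V\le r_1\mu$. There is a stable tree with one decision node and root data $(\mu,M,V)$. If $M=0$, its leaves have equal masses.*

*Proof.* Put $A=(V+\lambda\mu)/\gamma\in[|M|,\mu]$. Give the leaves margins $(M\pm A)/2$ and masses $|M\pm A|/2+(\mu-A)/2$. ∎

We call this tree the *stump* $(\mu,M,V)$.

**Lemma 2.** *Let $\lambda>0$, $r_2>0$ and $q=\min\{\lambda/(2\gamma),\,r_2/(\gamma r_1)\}$. Every finite stable tree, scaled by $q$, is a child of the root of a gadget with root value $0$.*

*Proof.* Let the tree have root data $(1,M,V)$. Give the scaled tree the sibling stump $(1-q,\,-qM,\,\lambda/\gamma-qV)$. This stump exists because $q<1$ and
$$q|M|\le\frac{\lambda}{2\gamma}\le\frac\lambda\gamma-qV\le\frac\lambda\gamma\le r_1(1-q).$$
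The new root has margin $0$ and value $0$. ∎

The next lemma transfers the bound on ports of gadgets to all nodes of all stable trees.

**Lemma 3.** *Let $\lambda>0$, $\theta\in\{\gamma,1\}$ and $s=s_\theta$. In every stable tree, finite or not, the decision nodes $u$ of depth $n$ satisfy*
$$\theta^n\sum_u\mu(u)^s\le C(n+1).$$

*Proof.* Call a node a *fork* if both its children are decision nodes. By (3), a fork $v$ satisfies
$$(r_2-r_3)\,\mu_2(v)\le r_2\mu(v)-V(v). \tag{4}$$
Assign each $u$ to its deepest fork ancestor of depth at most $n-2$. Between forks, a path of decision nodes has no choice of direction. Hence each fork receives at most four nodes, and at most two nodes are unassigned. If $u$ is assigned to $v$, then $\mu(u)\le\mu_2(v)$.

If $r_2\le0$, then (4) shows that no node is assigned, and the lemma follows.

Suppose $r_2>0$. For a decision node $v$ with data $(\mu,M,V)$, put $\xi(v)=(r_2\mu-V)_+/(\gamma r_1)$. Fix a depth $j$, and replace the subtree at each decision node $v$ of depth $j$ as follows.

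- If $\xi=0$, use the stump $(\mu,M,V)$.
- If $\xi>0$, give $v$ two children: a port of mass $\xi$, and the stump $(\mu-\xi,\,M,\,r_1(\mu-\xi))$.

In the second case $r_1(\mu-\xi)=(V+\lambda\mu)/\gamma>|M|$. So the stump exists, and the value of $v$ is unchanged.

The resulting tree is finite and stable. Lemma 2 and the definition of $s_\theta$ give
$$\theta^{j+2}q^s\sum_{|v|=j,\ \xi(v)>0}\xi(v)^s\le1 .$$
By (4), $\mu(u)\le C\xi(v)$ whenever $u$ is assigned to $v$. Since $\theta^n\le\theta^j$, summing over $j\le n-2$ finishes the proof. ∎

**Lemma 4.** *Let $G$ be a gadget with $F_{\theta,s}(G)>1$. There is $c>0$ such that, for each $\eta\in(0,1)$, some gadget has $F_{\theta,s}\ge1$, all port masses at most $\eta$, and all positive leaf masses at least $c\eta$.*

*Proof.* Start from a single port. While some port has mass above $\eta$, replace it by a scaled copy of $G$. Each replacement increases $F_{\theta,s}$. The gadget $G$ has at least two ports, so each has mass below 1 and the process stops. Take $c$ to be the smallest positive leaf mass of $G$. ∎

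**Realizations.** When $d=p=1$ there is only one IGA, and nodes are dyadic intervals. A distribution *realizes* a finite weighted tree if it has the same masses and margins and, within each leaf, $y$ is independent of $x$. Splitting below a leaf then gains nothing. By backward induction, a realization $P$ of a stable tree satisfies
$$\max_TV_P^\lambda(T)=V(\mathrm{root}). \tag{5}$$

### A.3 Proposition 2: explicit bounds

For $\lambda=0$, a node with two ports of mass $1/2$ is a gadget with $F_{\theta,s}=\theta2^{1-s}$. Conversely, if $\theta2^{1-s}\le1$, concavity and induction on the tree give $F_{\theta,s}\le1$. This proves the formula. From now on let $\lambda>0$.

**Part (a).** Put $w_i=w_{k,i}<1$, $t=\sum_{i<k}t_{k,i}$ and $m_i=w_it_{k,i}/t$. Take a path $v_0,\dots,v_{k-1}$. For $1\le i<k$, the children of $v_{i-1}$ are $v_i$ and a port of mass $m_i$. The node $v_{k-1}$ has two pure leaves of equal mass and opposite labels.

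Since $r_k+\lambda H_i=\gamma^ir_{k-i}$, the root value is
$$r_k\Big(1-\sum_im_i\Big)-\lambda\sum_iH_im_i=r_k\Big(1-\sum_i\frac{m_i}{w_i}\Big)=0 .$$
The identity $\gamma V(v_i)=V(v_{i-1})+\lambda\mu(v_{i-1})$ shows that all values on the path are nonnegative. All margins on the path vanish, so this tree is a gadget. It has $F_{\theta,s}=t^{1-s}\ge1$, and hence $F_{\theta,s'}>1$ for all $s'<s$.

**A recursion for upper bounds.** At a node $v$ of a gadget, put $z_\pm=(V\pm M)/2\ge0$, and let $F(v)=\sum_u\theta^{|u|-|v|}\mu(u)^s$, summed over the ports at or below $v$. A nonnegative triple $(\rho_+,\rho_-;W)$ *bounds* $v$ if
$$\ell:=\mu-\frac{z_+}{\rho_+}-\frac{z_-}{\rho_-}\ge0\qquad\text{and}\qquad F(v)\le W^{1-s}\ell^{\,s},$$
with $0/0=0$. Increasing any coordinate preserves this property. A port is bounded by $(0,0;1)$, and any other leaf by $(1,0;0)$ or $(0,1;0)$. If the root is bounded by a triple with $W\le1$, then $F_{\theta,s}\le1$.

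We define the *product* of two triples. Let $\rho'_\pm$ be the coordinatewise maxima, let $W'$ be the sum of the last coordinates, and put
$$\tau=\frac1{2\rho'_+}+\frac1{2\rho'_-},\qquad\phi=1-\frac{\lambda\tau}{\gamma}.$$
If $\phi\le0$, the product is $(0,0;0)$. Otherwise it is given by
$$\rho_\pm=\frac{\phi}{1/\rho'_\pm+(1/\gamma-1)\tau},\qquad W=(\theta\phi^s)^{1/(1-s)}\,W'. \tag{6}$$
The product is nondecreasing in all its inputs.

**Lemma 5.** *If two triples bound the children of $v$, their product bounds $v$.*

*Proof.* Let $z'_\pm$ be the sum of $z_\pm$ over the children. The recursion for $V$ gives
$$z'_\pm=z_\pm+\tfrac12\big[\lambda\mu/\gamma+(1/\gamma-1)(z_++z_-)\big]>0 .$$
So $\rho'_\pm>0$. The quantities $\ell_0,\ell_1$ of the children satisfy
$$0\le\ell_0+\ell_1\le\mu-\sum_\pm\frac{z'_\pm}{\rho'_\pm}=\phi\mu-\sum_\pm\Big(\frac1{\rho'_\pm}+(1/\gamma-1)\tau\Big)z_\pm .$$
By Hölder's inequality, $F(v)\le\theta\,W'^{\,1-s}(\ell_0+\ell_1)^s$. If $\phi>0$, the right side of the last display equals $\phi\ell$, which proves the claim. If $\phi\le0$, that display forces $z_\pm=0$ and $\ell_0=\ell_1=0$, so $F(v)=0$. ∎

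**Part (b).** If $\rho'_+=\rho'_-=r_k$ and $r_{k+1}>0$, then (6) gives $\rho_\pm=r_{k+1}$ and $W=t_{k+1,1}W'$. If $r_{k+1}\le0$, the product is zero.

Put $W_k=\sum_{i=1}^kt_{k,i}\le1$, with $W_0=0$. Since $t_{k+1,1}t_{k,i}=t_{k+1,i+1}$, we have $W_{k+1}=t_{k+1,1}(W_k+1)$. By induction with Lemma 5, every node is bounded by $(0,0;1)$ or by some $(r_k,r_k;W_k)$ with $r_k>0$. Hence $F_{\theta,s}\le1$.

In particular, **$s_\theta>0$ implies $r_2>0$**, since otherwise only the sum with $k=1$ can occur.

**Part (c).** We may assume $r_1>0$. Write $w_{k,i}=\prod_{j=k-i}^{k-1}\big(1-\lambda/(\gamma r_j)\big)$. Then
$$t_{k,i}\le h^i,\qquad h=\big(\theta(1-\lambda/\gamma)^s\big)^{1/(1-s)},$$
so (b) applies whenever $h\le1/2$. Letting $s\to1$ gives $\sigma<1$.

Now take $\theta\in\{1,\gamma\}$ and $1-s=b(\lambda+1-\theta)$ with $b$ fixed. As $\gamma\to1$ and $\lambda\to0$, we have $h\to e^{-1/b}$, and $t_{k,i}\to e^{-i/b}$ for fixed $k,i$. If $b<1/\ln2$, then (b) eventually applies. If $b>1/\ln2$, then (a) eventually applies with a fixed large $k$. ∎

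### A.4 Theorem 1: size

**Upper bound.** An optimal DT is stable by Proposition 1. Fix $k\ge1$ with $r_{k+1}<0$. Since $\mu_j(v)$ is nonincreasing in $j$, inequality (3) and $V\ge0$ give $\mu_k(v)\le\mu(v)/(1-r_{k+1})$. Decision nodes have mass at least $1/N$, so the depth is $O(\log N)$.

By Lemma 3, the number of decision nodes at depth $n$ is at most $\sum_u(N\mu(u))^\sigma\le C(n+1)N^\sigma$. Summing over $n$ proves (a).

**Lower bound.** The reset raises the cost from $\lambda$ to $\lambda^*$, and masses must be multiples of $1/N$. We first create slack to absorb both effects.

*Step 1: slack.* Since $s<\sigma$, we have $r_2>0$, and some gadget has $F_{1,s}>1$. Substituting it into its own ports repeatedly makes $F_{1,s}$ as large as we wish.

Put $q'=r_2/(2\gamma r_1)$. Replace each port of mass $\mu$ by a node whose children are a port of mass $q'\mu$ and the stump $((1-q')\mu,\,0,\,r_1(1-q')\mu)$. This node has value $r_2\mu/2>0$. We obtain a gadget with $F_{1,s}>1$ in which $V>|M|$ at all strict ancestors of the new ports.

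These strict inequalities, and $r_2>0$, persist for some cost $\lambda'>\lambda$. Working upwards, prune every node that is unstable for $\lambda'$. Pruning only raises values, so the new ports survive. We now have a gadget for the cost $\lambda'$ with $F_{1,s}>1$.

*Step 2: the dataset.* Fix a small $\delta>0$. Apply Lemma 4 with $\eta=1/(\delta N)$, and then Lemma 2, both for the cost $\lambda'$. This gives a $\lambda'$-stable tree $S$ with root value $0$. It has at least $(\delta N)^s$ ports, and all its positive leaf masses are at least $c\eta$.

Let $P$ realize $S$ with one point in each leaf of positive mass. Round the probabilities of the (point, label) pairs up or down to multiples of $1/N$, keeping their sum equal to 1. This defines a dataset $\hat P$.

Inside a node $v$ of $S$, rounding changes the measure by at most $2\delta\mu(v)/c$ in $\ell_1$ norm. For costs in $[\lambda,\lambda+1]$, the contribution of any subtree rooted at $v$ therefore changes by at most $C\delta\mu(v)$. The constants do not depend on $\delta$ or $N$.

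*Step 3: the reset.* Let $\lambda^*\in[\lambda,\lambda+1]$ be the cost (2) for $\hat P$, and put $\epsilon=\lambda'-\lambda^*$. By (2) and (5),
$$g^*_{\hat P}\le\max_TV_P^{\lambda^*}(T)+C\delta\le\frac{\epsilon_+}{1-\gamma}+C\delta .$$
Hence
$$\lambda'-\lambda=\epsilon+\gamma g^*_{\hat P}\le\frac{\epsilon_+}{1-\gamma}+C\delta .$$
For small $\delta$ this forces $\epsilon\ge(1-\gamma)(\lambda'-\lambda)/2$.

Let $v$ be a decision node of $S$. Under $P$ and the cost $\lambda^*$, the subtree of $S$ at $v$ beats a leaf by at least $\epsilon\mu(v)$. Under $\hat P$ it beats a leaf by at least $(\epsilon-2C\delta)\mu(v)$, which is positive for small $\delta$. There is only one IGA, so induction from the root shows that every optimal DT splits every decision node of $S$. Its size is at least $(\delta N)^s-1$. ∎

### A.5 Theorem 2: generalization

**Upper bound.** Put $s=s_\gamma$ and $s'=1-a$, so that $s'>s$ and $s'\ge1/2$. Let $Q$ be any distribution, and consider an optimal DT for $Q$. Its decision nodes of depth $n$ satisfy
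$$\gamma^n\sum_uQ(u)^s\le C(n+1),\qquad \gamma^n\sum_uQ(u)\le\gamma^n .$$
For $\zeta<0$, the first bound is Lemma 3. For $\zeta\ge0$, it follows from $\sum_uQ(u)^s\le2^{n(1-s)}$ and Proposition 2.

By Hölder's inequality, $\gamma^n\sum_uQ(u)^{s'}\le C(n+1)\gamma^{n(s'-s)/(1-s)}$. Therefore
$$\sum_{\text{decision nodes }u}(|u|+2)\,\gamma^{|u|}Q(u)^{s'}\le C. \tag{7}$$

For a DT $T$, define
$$\mathcal E(T)=\sum_{v\in T}\gamma^{|v|}\sum_y|P(v,y)-\hat P(v,y)| .$$
Both $U$ and $\Delta$ are sums of the terms $\gamma^{|v|}P(v,y)$ with bounded coefficients. Moreover $\Delta\ge1$ and $g$ is bounded. So $|g_P(T)-g_{\hat P}(T)|\le C\mathcal E(T)$. If $T^*$ is optimal for $P$, it follows that
$$g_P^*-g_P(\hat T)\le C\big(\mathcal E(T^*)+\mathcal E(\hat T)\big).$$
The root contributes $O(N^{-1/2})$ in expectation. We charge every other node $v$ to its parent $u$.

The tree $T^*$ is fixed, and
$$\mathbb E|P(v,y)-\hat P(v,y)|\le\min\big\{2P(u),\sqrt{P(u)/N}\big\}\le2N^{-a}P(u)^{s'} .$$
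Then (7) gives $\mathbb E\,\mathcal E(T^*)\le CN^{-a}$.

The tree $\hat T$ depends on the sample, so we need a uniform bound. The Bernoulli relative entropy satisfies $\mathrm{kl}(\hat\pi,\pi)\ge(\sqrt{\hat\pi}-\sqrt\pi)^2$. Chernoff's bound thus gives $\Pr[N(\sqrt{\hat\pi}-\sqrt\pi)^2>z]\le2e^{-z}$ for the empirical frequency $\hat\pi$ of an event of probability $\pi$.

Let $\Lambda\ge1$ be the least number such that
$$N\Big(\sqrt{\hat P(v,y)}-\sqrt{P(v,y)}\Big)^2\le(n+1)\Lambda$$
for all $n$, both labels, and all boxes $v$ reachable by $n$ IGAs. There are at most $(2dp)^n$ such boxes. A union bound gives $\Pr[\Lambda>\log(8dp)+z]\le e^{-z}$, so $\mathbb E\Lambda\le\log(8dp)+1$.

A decision node $u$ of $\hat T$ has $\hat P(u)\ge1/N$. For its children $v$, we get
$$|P(v,y)-\hat P(v,y)|\le2\sqrt{\frac{\hat P(u)(|u|+2)\Lambda}N}+\frac{(|u|+2)\Lambda}N\le3(|u|+2)\,\Lambda\,N^{-a}\hat P(u)^{s'} .$$
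Applying (7) with $Q=\hat P$ proves (a).

**Lower bound for $a\ge1/2$.** Put $g_0=\max\{\zeta,0\}$. Under $P_\omega$, for $\omega\in\{-1,0,1\}$, let $x$ be uniform and let $y$ be independent of $x$ with mean $g_0+\omega\epsilon$. For every $T$,
$$g_{P_0}(T)\le g_0,\qquad g_{P_\omega}(T)=g_{P_0}(T)+\omega\epsilon\,b(T),$$
where $|b(T)|\le1$. Also $g^*_{P_1}\ge g_0+\epsilon$ and $g^*_{P_{-1}}\ge g_0$, by using a single leaf or never predicting.

Take $\epsilon=c/\sqrt N$ with $c$ small. By Pinsker's inequality, the laws of the sample under $P_1$ and $P_{-1}$ are within total variation $1/4$. For uniform $\omega=\pm1$, we then have $\mathbb E[\omega\,b(\tilde T)]\le1/4$. The average excess return is at least $\epsilon/4$.

**Lower bound for $1-s_\gamma<a<1/2$.** Put $s=1-a<s_\gamma$ and $\eta=\delta/N$. Apply Lemma 4 to a gadget with $F_{\gamma,s}>1$.

- If $\zeta\ge0$, use the gadget with two ports of mass $1/2$.
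- If $\zeta<0$, use any such gadget and then apply Lemma 2.

Let $\mathcal U$ be the set of ports produced by Lemma 4. Their masses lie in $[c\eta,\eta]$, so
$$\Sigma:=\sum_{u\in\mathcal U}\gamma^{|u|}\mu(u)\ge c\,\eta^{1-s}.$$
Let $P_0$ realize the tree with $x$ uniform in each leaf. Then $g_{P_0}(T)\le g_0$ for all $T$. This follows from (5) when $\zeta<0$. When $\zeta\ge0$, it holds because the labels are pure noise.

For $\omega\in\{\pm1\}^{\mathcal U}$, define $P_\omega$ by setting $y=\omega_u$ on the left half of each $u\in\mathcal U$ and $y=-\omega_u$ on its right half. Consider the DT that follows our tree, splits each $u$ once more, and uses majority labels. For this DT, $U-g_0\Delta$ equals $r_1\Sigma$ if $\zeta<0$, and $(1-\zeta)\gamma\Sigma$ if $\zeta\ge0$. Hence
$$g^*_{P_\omega}\ge g_0+c_1\Sigma,$$
where $c_1>0$ does not depend on $\delta$.

The law of $x$ does not depend on $\omega$. For every $T$ we can therefore write
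$$g_{P_\omega}(T)=g_{P_0}(T)+\sum_u\omega_ub_u(T),$$
with $b_u(T)$ independent of $\omega$. The coefficient $b_u(T)$ vanishes unless $T$ splits $u$, so $|b_u(T)|\le\gamma^{|u|}\mu(u)$.

Draw $\omega$ uniformly. Given that no sample falls in $u$, the sign $\omega_u$ is uniform and independent of $\tilde T$. The opposite event has probability at most $N\eta=\delta$. Thus $\mathbb E\,g_{P_\omega}(\tilde T)\le g_0+\delta\Sigma$. Taking $\delta=c_1/2$ leaves an average excess return of at least $c_1\Sigma/2\ge cN^{-a}$. ∎

### A.6 Theorem 3: phase transitions

**Part (a).** The stated condition is $r_3\le0$. If $r_3>0$ and $\lambda>0$, Proposition 2(a) with $k=3$ and small $s$ gives $\sigma>0$. If $\lambda=0$, then $\sigma=1$.

Suppose $r_3\le0$. We may assume $r_2>0$. Put $b=\lambda/\gamma<1$, so that $r_2\le b$. We show that a gadget has at most one port.

Compute triples upwards by Lemma 5, for any fixed $s\in(0,1)$. All ports and decision nodes have $\rho_\pm\le r_1$. We claim that every node with a port at or below it has $\rho_\pm\le b$. This holds at a port. For the induction step, consider a node with a child that has this property.

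- If the other child is a port or a decision node, then $\rho_\pm\le r_2\le b$.
- Otherwise $\rho'\le(1,b)$ up to order, and (6) gives
$$\rho_\pm\le\frac{b(1-b)}{2b+(1/\gamma-1)(1+b)} .$$

The last expression is at most $b$ when $b\ge(2\gamma-1)/(2\gamma+1)$. This holds because
$$b\ge\frac{\gamma^2}{1+\gamma+\gamma^2}\ge\frac{2\gamma-1}{2\gamma+1}.$$
The claim follows. If both children of a node had a port at or below them, we would get $\phi\le0$ and so $F(v)=0$, a contradiction. Hence $F_{1,0}\le1$ for every gadget, and $\sigma=0$.

**Part (b).** For $\theta=\gamma$ and $s=1/2$, the left side of (1) equals $t_{3,1}+t_{3,2}$. On $[0,\gamma^3/H_3]$ it decreases strictly from $\gamma^2+\gamma^4$ to $0$. For $\gamma$ near 1, the root $\lambda_c$ is therefore unique and continuous in $\gamma$. At $\gamma=1$ it equals $1/L$, where $L=3+\sqrt2$.

For $\lambda<\lambda_c$, Proposition 2 gives $s_\gamma>1/2$. By monotonicity in $\lambda$, it remains to prove the following.

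*Claim. For $(\gamma,\lambda,\theta,s)$ near $(1,1/L,1,1/2)$, the inequality $t_{3,1}+t_{3,2}\le1$ implies $s_\theta\le s$.*

We exhibit a finite family of triples, all with $W\le1$, such that the product of any two is dominated by a member. Divide the first two coordinates of all triples by $\lambda$. The family consists of the following triples and their mirror images, obtained by swapping the first two coordinates:
$$X=(1/\lambda,0;0),\qquad S_1=(r_1/\lambda,r_1/\lambda;0),\qquad S_2=(r_2/\lambda,r_2/\lambda;t_{2,1}),$$
$$A_1=(1.99,1.99;1),\qquad A_2=(2.07,1.6;0.95),\qquad A_3=(2.2,2;0.8),$$
$$B_1=(2.95,1.5;0.64),\qquad B_2=(3.24,2.38;0.49).$$
Ports are bounded by $A_1$, and other leaves by $X$ or its mirror image.

At the central parameter point,
$$X=(L,0;0),\qquad S_1=(L-1,L-1;0),\qquad S_2=(L-2,L-2;1/\sqrt2).$$
There the product (6) simply multiplies $(\rho'_+,\rho'_-;W')$ by $1-\frac1{2\rho'_+}-\frac1{2\rho'_-}$.

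The table lists all pairs. The second column bounds $(\rho';W')$ over both orientations, up to swapping. Decimals in the third column are upper bounds.

| Pair | $(\rho';W')$ at most | Product at most | Dominated by |
|---|---|---|---|
| $X,X$ | $(L,L;0)$ | $S_1$ | $S_1$ |
| $X,S_1$ | $(L,L-1;0)$ | $(3.27,2.53;0)$ | $S_1$ |
| $X,S_2$ | $(L,L-2;0.71)$ | $(3.01,1.65;0.483)$ | $B_2$ |
| $X,B_1$ | $(L,2.95;0.64)$ | $(3.17,2.12;0.46)$ | $B_2$ |
| $X,B_2$ | $(L,3.24;0.49)$ | $(3.234,2.374;0.36)$ | $B_2$ |
| $X,A_1$ | $(L,1.99;1)$ | $(2.81,1.27;0.636)$ | $B_1$ |
| $X$ with $A_2$ or $A_3$ | $(L,2.2;0.95)$ | $(2.92,1.46;0.627)$ | $B_1$ |
| $S_1$ with any but $X$ | $(L-1,L-1;1)$ | $S_2$ | $S_2$ |
| $S_2$ with $S_2$ or $A_i$ | $(L-2,L-2;1+1/\sqrt2)$ | $(1.42,1.42;1)$ | $A_1$ |
| $B_2,B_2$ | $(3.24,3.24;0.98)$ | $(2.24,2.24;0.68)$ | $S_2$ |
| $B_2$ with $B_1$ | $(3.24,2.95;1.13)$ | $(2.191,1.995;0.77)$ | $A_3$ |
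| $B_2,S_2$ | $(3.24,L-2;1.2)$ | $(2.07,1.55;0.77)$ | $A_3$ |
| $B_2,A_i$ | $(3.24,2.38;1.49)$ | $(2.06,1.52;0.948)$ | $A_2$ |
| $B_1,B_1$ | $(2.95,2.95;1.28)$ | $(1.95,1.95;0.85)$ | $A_1$ |
| $B_1$ with $S_2$ or $A_3$ | $(2.95,L-2;1.44)$ | $(1.84,1.51;0.90)$ | $A_1$ |
| $B_1$ with $A_1$ or $A_2$ | $(2.95,2.07;1.64)$ | $(1.74,1.22;0.97)$ | $A_1$ |
| $A_3,A_i$ | $(2.2,2.2;1.8)$ | $(1.2,1.2;0.982)$ | $A_1$ |
| $A_2,A_2$ | $(2.07,2.07;1.9)$ | $(1.07,1.07;0.983)$ | $A_1$ |
| $A_2,A_1$ | $(2.07,1.99;1.95)$ | $(1.05,1.01;0.99)$ | $A_1$ |
| $A_1,A_1$ | $(1.99,1.99;2)$ | $(0.99,0.99;0.995)$ | $A_1$ |

Every domination is strict in every coordinate, with three kinds of exception.

1. The rows whose product is $S_1$ or $S_2$ hold identically in the parameters.
2. The last coordinate in the row $X,S_1$ is identically zero.
3. The last coordinate in the row "$S_2$ with $S_2$ or $A_i$" is $t_{3,1}(1+t_{2,1})=t_{3,1}+t_{3,2}$, which is at most 1 by hypothesis.

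By continuity, the family remains closed near the central point. Lemma 5 then bounds the root of every gadget by a member of the family, so $F_{\theta,s}\le1$. This proves the claim and the theorem. ∎
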